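# A SHORT PROOF OF SPARSE POLYNOMIAL RECONSTRUCTION BY QUASI-ORTHOGONAL MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Huang, Lai and Shen state that Quasi-Orthogonal Matching Pursuit (QOMP) reconstructs $s$-sparse preconditioned Legendre, Chebyshev and trigonometric expansions in $s$ iterations from sufficiently many random samples. We give a short proof of this theorem, consisting of an exchange argument and one $\ell_1$ estimate. For noiseless data it requires only $(2s+1)\mu<1$, where $\mu$ is the mutual coherence of the measurement matrix. This is about twice the original range of $s$, and is within one of the best range that coherence can guarantee for any algorithm. For bounded orthonormal systems of $n$ functions, the condition holds with high probability once the number of samples exceeds a constant times $s^2\log n$. The same proof covers noisy data when the nonzero coefficients are large enough relative to the noise.

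*Mathematics subject classification:* 41A10, 41A05, 65D15.

*Key words:* Sparse polynomial, Compressive sensing, Mutual coherence, Quasi-orthogonal matching pursuit.

## 1. Introduction

Recovering a function from few samples is a basic application of compressed sensing. Let $\phi_1,\dots,\phi_n$ be orthogonal functions on a domain $\Omega$. We call

$$g(x)=\sum_{j=1}^n c_j\phi_j(x)$$

$s$-sparse if its support $\Delta=\{j:c_j\ne0\}$ has at most $s$ elements. Sampling at $x_1,\dots,x_m\in\Omega$ gives

$$\mathbf b=\Phi\mathbf c+\mathbf v,\qquad \Phi_{ij}=\phi_j(x_i),\qquad \|\mathbf v\|_2\le\varepsilon, \tag{1.1}$$

where $\mathbf v$ is noise. The task is to find $\mathbf c$ from $\mathbf b$.

Orthogonal Matching Pursuit (OMP) selects one column of $\Phi$ per iteration, and generalized OMP [11] selects the several columns most correlated with the residual. The QOMP method of Lai and Shen [8] selects the pair of columns whose span is closest to the residual.

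**Algorithm 1.1.** QOMP

**Input:** $\Phi$, $\mathbf b$, iteration limit $k_{\max}$, tolerance $\varepsilon\ge0$.

**Initialization:** $k=0$, $S_0=\emptyset$, $\mathbf c^{(0)}=\mathbf 0$, $\mathbf r_0=\mathbf b$.

**while** $k<k_{\max}$ and $\|\mathbf r_k\|_2>\varepsilon$:

1. Let $\Psi$ be $\Phi$ with the columns indexed by $S_k$ replaced by zero.
2. Choose $i,j$ minimizing $\min_{\alpha,\beta}\|\mathbf r_k-\alpha\Psi_i-\beta\Psi_j\|_2$.
3. Increase $k$ by one and put $S_k=S_{k-1}\cup\{i,j\}$.
4. Let $\mathbf c^{(k)}$ equal $\Phi_{S_k}^\dagger\mathbf b$ on $S_k$ and zero elsewhere. Put $\mathbf r_k=\mathbf b-\Phi\mathbf c^{(k)}$.

**Output:** $S_k$ and $\tilde{\mathbf c}=\mathbf c^{(k)}$.

The scalars $\alpha,\beta$ are complex when the data are complex. Ties may be broken arbitrarily, and we always take $k_{\max}\ge s$.

The main theorem of Feng, Huang, Lai and Shen [3, Theorem 3.1] concerns noiseless samples of the three systems in Section 2.1. Let $q(m)\to\infty$ with $q(m)=o(m^{1-\gamma})$ for some $\frac12<\gamma<1$. The theorem states that QOMP reconstructs $g$ in $s$ iterations if

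$$2\le s\le\frac{q^2(m)}{4q(m)+4}. \tag{1.2}$$

It rests on the coherence bound $\mu\le1/q(m)$, obtained there for fixed $n$ and large $m$ with high probability, and is to be read in that sense.

The only earlier proofs we know are those of [3] and of its precursor [8]. Both expand the projection onto a pair of columns and bound the resulting terms separately for correct and incorrect pairs. Both do this for the first iteration and refer back to it for the others. That last step needs a further argument: once incorrect columns have been selected, the residual can involve up to $2s-1$ columns rather than $s$.

In this paper we give a proof that needs no projection formula and treats all iterations at once. Exchanging one column of the best pair shows that the pair contains a nearly most correlated column. Consequently, when the algorithm first stops finding correct indices, the coefficient error $\mathbf h$ satisfies $\|\mathbf h\|_1\le\frac{2s\mu}{1-\mu}\|\mathbf h\|_1$. If $(2s+1)\mu<1$, this forces $\mathbf h=\mathbf 0$.

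Several ingredients come from earlier work. Tropp [10] proved recovery by OMP under $(2s-1)\mu<1$, and Donoho, Elad and Temlyakov [2] treated noise. Zhao et al. [12] obtained the same condition for generalized OMP with two indices per iteration. Herzet et al. [5] analyzed OMP started from a set containing both correct and incorrect indices, and our count of indices corresponds to theirs. These results concern selection rules that rank single columns. Summing a coordinatewise coherence bound is a standard device in the analysis of $\ell_1$ minimization, see [4]. Our sampling lemma follows the concentration argument of Kunis and Rauhut [7]. What we add is the exchange estimate for QOMP and its combination with the $\ell_1$ count.

Section 2 fixes the function systems and notation. Section 3 proves the main theorem, its noisy version and an error estimate. Section 4 treats general bounded orthogonal systems.

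## 2. Preliminaries

### 2.1. Three orthogonal function systems

We consider any $n$ functions from one of the following systems.

- *Preconditioned Legendre system.* Here $Q_j(x)=\sqrt{\pi(2j+1)/2}\,(1-x^2)^{1/4}P_j(x)$, where $P_j$ is the classical Legendre polynomial. These functions are orthonormal for the Chebyshev probability measure $\pi^{-1}(1-x^2)^{-1/2}dx$ on $[-1,1]$. Bernstein's inequality $(1-x^2)^{1/4}|P_j(x)|\le\sqrt{2/(\pi j)}$ for $j\ge1$ [9, Theorem 7.3.3] gives $|Q_j|\le\sqrt3$, and this bound is clear for $j=0$.
- *Chebyshev system.* Here $T_j(x)=\cos(j\arccos x)$. The functions $T_0,\sqrt2T_1,\sqrt2T_2,\dots$ are orthonormal for the same measure.
- *Trigonometric system.* The functions $e^{2\pi\mathrm ijx}$, $j\in\mathbb Z$, are orthonormal for Lebesgue measure on $[0,1]$.

After normalization, each system is bounded by $K=\sqrt3$. The sampling points are drawn independently from the corresponding probability measure.

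### 2.2. Coherence of a matrix

**Definition 2.1.** *The mutual coherence of a matrix $\Phi$ with nonzero columns $\Phi_1,\dots,\Phi_n$ is*

$$\mu=\mu(\Phi)=\max_{j\ne l}\frac{|\Phi_j^*\Phi_l|}{\|\Phi_j\|_2\|\Phi_l\|_2}.$$

Rescaling the columns, and the coefficients inversely, does not change $\mu$, the selection rule or the residuals. It also preserves the two facts we use about $\mathbf c^{(k)}$: it is supported on $S_k$, and its residual is orthogonal to the columns indexed by $S_k$. We may therefore normalize the columns in the proofs.

## 3. Recovery of Sparse Polynomials by QOMP

### 3.1. Noiseless samples

We first bound the coherence, for all three systems together. We use Hoeffding's inequality [6]: the average of $m$ independent real random variables in $[-B,B]$ differs from its expectation by $t$ or more with probability at most $2e^{-mt^2/(2B^2)}$.

**Lemma 3.1.** *Let $\phi_1,\dots,\phi_n$ be orthonormal for a probability measure and bounded by $K$. Form $\Phi$ from $m$ independent samples of that measure, and let $p>0$. With probability at least $1-4n^2\exp\big(-\frac{m}{4K^4(p+1)^2}\big)$,*

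$$\mu(\Phi)<\frac1p\qquad\text{and}\qquad\|\Phi_j\|_2^2>\frac{pm}{p+1}\quad\text{for all }j.$$

*Proof.* Put $t=1/(p+1)$. The entry $\Phi_j^*\Phi_l/m$ is an average of $m$ independent variables with mean $\delta_{jl}$ and modulus at most $K^2$. Apply Hoeffding's inequality, with deviation $t/\sqrt2$, to the real and imaginary parts of all $n^2$ entries. With the stated probability, $|\Phi_j^*\Phi_l/m-\delta_{jl}|<t$ for all $j,l$. Then $\|\Phi_j\|_2^2>(1-t)m$ and $\mu<t/(1-t)=1/p$. □

The next lemma is all we need about the selection rule.

**Lemma 3.2 (exchange).** *Let the columns of $\Psi$ have norm $1$ or $0$, with $|\Psi_a^*\Psi_b|\le\mu<1$ for $a\ne b$. If $(i,j)$ is a best pair for approximating $\mathbf r$, then for every $l$,*

$$|\Psi_l^*\mathbf r|\le\frac{1+\mu}{1-\mu}\max\{|\Psi_i^*\mathbf r|,|\Psi_j^*\mathbf r|\}.$$

*Proof.* Write the best approximation as $\alpha\Psi_i+\beta\Psi_j$, giving coefficient $0$ to a zero or repeated column. By symmetry assume $|\alpha|\ge|\beta|$. The case $l=i$ is trivial, so let $l\neq i$, and put $\mathbf r'=\mathbf r-\alpha\Psi_i$.

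The error $\mathbf r'-\beta\Psi_j$ is orthogonal to $\Psi_j$, so its squared norm is $\|\mathbf r'\|_2^2-|\beta|^2$. Exchanging $\beta\Psi_j$ for $(\Psi_l^*\mathbf r')\Psi_l$ gives the squared error $\|\mathbf r'\|_2^2-|\Psi_l^*\mathbf r'|^2$, which cannot be smaller. Hence $|\Psi_l^*\mathbf r'|\le|\beta|$, and

$$|\Psi_l^*\mathbf r|\le|\beta|+\mu|\alpha|\le(1+\mu)|\alpha|.$$

The error is also orthogonal to $\Psi_i$, so $|\Psi_i^*\mathbf r|=|\alpha+\beta\Psi_i^*\Psi_j|\ge(1-\mu)|\alpha|$. □

**Theorem 3.1.** *Let $\Phi\in\mathbb C^{m\times n}$ have nonzero columns and satisfy $(2s+1)\mu<1$. For every $s$-sparse $\mathbf c$, QOMP with $\mathbf b=\Phi\mathbf c$ and tolerance $0$ returns $\mathbf c$ after at most $s$ iterations.*

*Proof.* Normalize the columns. Call an iteration *successful* if it adds a new index of $\Delta$. Let $k\ge0$ be the largest integer such that the first $k$ iterations are performed and are successful. Then $k\le s$. Put

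$$S=S_k,\qquad U=\Delta\setminus S,\qquad \mathbf h=\mathbf c-\mathbf c^{(k)},\qquad \eta=\mu\|\mathbf h\|_1.$$

The vector $\mathbf h$ vanishes outside $S\cup U$, and $|S|\le2k$, $|U|\le s-k$. Since the residual is $\mathbf r=\mathbf r_k=\Phi\mathbf h$, the definition of $\mu$ gives

$$|\Phi_l^*\mathbf r-h_l|\le\eta\quad\text{for all }l. \tag{3.1}$$

We claim that

$$|\Phi_l^*\mathbf r|\le\frac{1+\mu}{1-\mu}\,\eta\quad\text{for }l\in U. \tag{3.2}$$

If the algorithm stops at this point, then either $\mathbf r=\mathbf 0$, or $k=s$ and $U=\emptyset$, so the claim is trivial. Otherwise the next pair $(i,j)$ avoids $U$. Each of $\Psi_i,\Psi_j$ is then zero or a column of $\Phi$ indexed outside $S\cup U$. By (3.1), $|\Psi_i^*\mathbf r|$ and $|\Psi_j^*\mathbf r|$ are at most $\eta$, and Lemma 3.2 gives (3.2).

Since $\Phi_l^*\mathbf r=0$ for $l\in S$, (3.1) and (3.2) yield

$$|h_l|\le\eta\ \text{ on }S,\qquad |h_l|\le\frac{2\eta}{1-\mu}\ \text{ on }U. \tag{3.3}$$

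Summing, we obtain

$$\|\mathbf h\|_1\le2k\eta+(s-k)\frac{2\eta}{1-\mu}\le\frac{2s\eta}{1-\mu}. \tag{3.4}$$

As $\eta=\mu\|\mathbf h\|_1$ and $2s\mu<1-\mu$, this forces $\mathbf h=\mathbf 0$. Thus $\mathbf r=\mathbf 0$, and the algorithm stops and returns $\mathbf c$. □

The main theorem of [3] now follows.

**Theorem 3.2.** *Form $\Phi$ by random sampling of one of the three systems in Section 2.1. With probability at least*

$$1-4n^2\exp\Big(-\frac{m}{144(s+1)^2}\Big), \tag{3.5}$$

*QOMP with tolerance $0$ reconstructs every $s$-sparse $g$ from its noiseless samples in at most $s$ iterations. Under (1.2), this probability tends to $1$ as $m\to\infty$ if $n$ is fixed, or more generally if $\log n=O(m^{2\gamma-1})$.*

*Proof.* Apply Lemma 3.1 with $p=2s+1$ and $K=\sqrt3$, and then Theorem 3.1. Under (1.2) we have $s+1\le q(m)/2$, so $m/(s+1)^2$ grows faster than $m^{2\gamma-1}$. □

**Remark 3.1.** Theorem 3.1 also contains the deterministic part of [3, Theorem 3.1]. Indeed, (1.2) and $\mu\le1/q(m)$ give $4s\mu<1$, and hence $(2s+1)\mu<1$.

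**Remark 3.2.** Theorem 3.1 allows $s<\frac12(\mu^{-1}-1)$. It is known that no algorithm has a coherence guarantee at $s=\frac12(\mu^{-1}+1)$, see [1]. To see this, take as columns the $2s$ unit vertex vectors of a regular simplex in $\mathbb R^{2s-1}$. Their coherence is $1/(2s-1)$ and their sum is zero, so two different $s$-sparse vectors give the same data.

### 3.2. Noisy samples

Noise changes only the value of $\eta$.

**Theorem 3.3.** *Let $\Phi$ have nonzero columns and satisfy $(2s+1)\mu<1$. Let $\mathbf b$ be given by (1.1), where $\mathbf c$ is $s$-sparse and*

$$\|\Phi_l\|_2\,|c_l|>\frac{2\varepsilon}{1-(2s+1)\mu}\quad\text{for all }l\in\Delta. \tag{3.6}$$

*Then QOMP with tolerance $\varepsilon$ stops after at most $s$ iterations, and its output set contains $\Delta$.*

*Proof.* Normalize the columns and use the notation of the proof of Theorem 3.1, now with $\eta=\mu\|\mathbf h\|_1+\varepsilon$. Since $\mathbf r=\Phi\mathbf h+\mathbf v$, (3.1) still holds. So does (3.2): the only new case is a stop with $\|\mathbf r\|_2\le\varepsilon$, and then $|\Phi_l^*\mathbf r|\le\varepsilon\le\eta$. Therefore (3.3) and (3.4) hold as well.

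By (3.4), $\eta\le\frac{2s\mu}{1-\mu}\eta+\varepsilon$, that is,

$$\frac{2\eta}{1-\mu}\le\frac{2\varepsilon}{1-(2s+1)\mu}.$$

On $U$ we have $h_l=c_l$, so (3.3) and (3.6) force $U=\emptyset$. Hence $\Delta\subseteq S$. The least squares residual then satisfies $\|\mathbf r\|_2\le\|\mathbf v\|_2\le\varepsilon$, and the algorithm stops. □

### 3.3. Error estimate

**Theorem 3.4.** *Under the assumptions of Theorem 3.3,*

$$\|\mathbf c-\tilde{\mathbf c}\|_2\le\frac{\varepsilon}{\min_l\|\Phi_l\|_2\,\sqrt{1-(2s-1)\mu}}.$$

*Proof.* The output set $S$ contains $\Delta$, so $\Phi(\tilde{\mathbf c}-\mathbf c)$ is the orthogonal projection of $\mathbf v$ onto the range of $\Phi_S$. Its norm is at most $\varepsilon$. Since $|S|\le2s$, Gershgorin's theorem shows that the Gram matrix of the normalized columns indexed by $S$ has least eigenvalue at least $1-(2s-1)\mu$. The estimate follows. □

**Corollary 3.1.** *Form $\Phi$ as in Theorem 3.2. With probability at least $1-4n^2\exp\big(-\frac{m}{36(4s+3)^2}\big)$, the following holds for all $s$-sparse $\mathbf c$ and all $\|\mathbf v\|_2\le\varepsilon$. If $|c_l|\ge8\varepsilon/\sqrt m$ on $\Delta$, then QOMP with tolerance $\varepsilon$ selects all of $\Delta$ within $s$ iterations, and $\|\mathbf c-\tilde{\mathbf c}\|_2\le3\varepsilon/\sqrt m$.*

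*Proof.* Lemma 3.1 with $p=4s+2$ gives $(2s+1)\mu<\frac12$ and $\|\Phi_l\|_2^2>3m/7>m/4$. The constant $3/7$ allows for the factor $\sqrt2$ in the Chebyshev system. Apply Theorems 3.3 and 3.4. □

**Remark 3.3.** For fixed $g$, $n$ and $\varepsilon$, the lower bound on $|c_l|$ holds for all large $m$, and the probability tends to $1$. In this sense Corollary 3.1 gives Theorems 3.2 and 3.3 of [3].

The hypothesis stated there, $2\le s\le q(m)(1-\varepsilon/\max_l|c_l|)$, involves only the largest coefficient. It cannot guarantee support recovery uniformly in $g$, and we do not claim this. For example, let $s=2$, $n\ge5$ and $\varepsilon>0$. For every $l\ne1$ and all small $\delta>0$, the data $\mathbf b=\Phi_1$ arise from $\mathbf c=\mathbf e_1+\delta\mathbf e_l$ and $\mathbf v=-\delta\Phi_l$. An output set of at most four indices cannot contain all these supports.

## 4. Recovery in General Bounded Orthogonal Systems

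Theorems 3.1, 3.3 and 3.4 apply to arbitrary matrices of small coherence, so the extension in [3, Section 4] needs no new argument.

**Theorem 4.1.** *Let $\phi_1,\dots,\phi_n$ be orthonormal for a measure $\nu$ with $\nu(\Omega)\le C$, and let $|\phi_j|\le K$. Draw $m$ points independently from $\nu/\nu(\Omega)$.*

*(i) With probability at least $1-4n^2\exp\big(-\frac{m}{16C^2K^4(s+1)^2}\big)$, QOMP with tolerance $0$ reconstructs every $s$-sparse $g$ from its noiseless samples in at most $s$ iterations.*

*(ii) With probability at least $1-4n^2\exp\big(-\frac{m}{4C^2K^4(4s+3)^2}\big)$, the statement of Corollary 3.1 holds with $\sqrt m$ replaced by $\sqrt{m/C}$.*

*Proof.* The functions $\sqrt{\nu(\Omega)}\,\phi_j$ are orthonormal for $\nu/\nu(\Omega)$ and bounded by $K\sqrt C$. For (i), apply Lemma 3.1 to them with $p=2s+1$ and use Theorem 3.1. For (ii), take $p=4s+2$. This gives $(2s+1)\mu<\frac12$ and $\|\Phi_l\|_2^2>m/(4C)$, so Theorems 3.3 and 3.4 apply as before. □

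**Remark 4.1.** A $d$-fold tensor product of the normalized systems in Section 2.1, sampled from the product measure, satisfies Theorem 4.1 with $C=1$ and $K=3^{d/2}$. If the samples instead form a product grid, then $\Phi$ is a Kronecker product. Its coherence is the largest coherence of its factors, and Lemma 3.1 applies to each factor.
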